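# On Enumerating 'Why Not?' Explanations Without 'Why?' Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contrastive ('Why Not?') explanations of a prediction are usually enumerated in one of two ways. The direct method gives a SAT solver a blocking clause for each explanation found so far, so its calls keep growing. The duality-based method keeps its calls to the model small, but pays one call for every abductive ('Why?') explanation, and there may be exponentially more of those. One might expect a better algorithm to avoid both costs. This paper proves that none does, as long as the model is used as a black box. Concretely, for classifiers with at most $A$ abductive and $C$ contrastive explanations, shrinking the calls to size about $C^{\alpha}$ forces $A^{1-\alpha}/\mathrm{poly}(C)$ calls. The bound is unconditional, and allows randomization, arbitrary side constraints and several copies of the model per call. In particular, with calls of a fixed polynomial size, listing polynomially many contrastive explanations over $n$ features can require $2^{(1-\varepsilon)n}$ calls, nearly as many as exhaustive search.

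## 1 Introduction

Formal explainability offers two kinds of answer about a prediction. An *abductive explanation* (AXp) is a minimal set of features whose values suffice for the prediction. A *contrastive explanation* (CXp) is a minimal set of features whose change can overturn it. Building on Reiter [20], Ignatiev, Narodytska, Asher and Marques-Silva [11] showed that each family consists of the minimal hitting sets of the other. Their enumeration methods have since been applied to models ranging from automata [8] to vision systems [5].

That work gives two algorithms, both adapted from the analysis of inconsistent formulas [2, 15, 16]. The *direct* algorithm finds a CXp, blocks it with a clause, and repeats. The *duality-based* algorithm finds all AXps and all CXps together. The authors note an asymmetry: CXps can be listed on their own, whereas AXps are listed only by way of CXps. However, the direct algorithm ends up passing its entire output to the solver, and that output can be far larger than the model.

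Whether this growth can be avoided is a basic question about SAT-based enumeration. Creignou et al. [7] distinguish enumeration with unrestricted NP queries from enumeration with queries of polynomial length. Blocking clauses place minimal models, and hence CXps, in the first class. To our knowledge, it has remained open whether they belong to the second.

Past lower bounds on listing the two families concern *entailment queries*, which only fix some features to their values in the instance. With such queries every AXp has to be examined [1, 9, 14]; see [22] for a recent version for tree ensembles. These arguments do not survive richer calls. For example, the CXps of a monotone classifier can be recognized inside one call with $n+1$ copies of the model, so they can be listed with no blocking clauses and no AXps. General calls have been studied for finding one minimal set [17] or one witness [13], where the issue of a growing list does not arise.

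This paper answers the question for all algorithms that use the model as a black box. Suppose that each call is described by at most $s$ bits and contains at most $t$ copies of the model. Consider classifiers on $n$ features with at most $A$ AXps and $C$ CXps, and write $2^{11}nst=C^{\alpha}$. We prove that, for $\alpha\le1$, listing the CXps takes at least

$$\lfloor A^{1-\alpha}/C^{5}\rfloor$$

calls. The two algorithms of [11] sit at the two ends of this trade-off. When $A$ is much larger than $C$, small calls cannot be much fewer than in the duality-based algorithm. Conversely, a small number of single-copy calls cannot be much shorter than in the direct one.

Furthermore, we show that small calls cannot even estimate the number of CXps, or decide whether a feature occurs in an explanation. We also obtain an oracle relative to which the question on minimal models has a negative answer.

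## 2 Preliminaries

**Explanations.** The features are $[n]=\{1,\dots,n\}$. We take them to be Boolean, which only strengthens a lower bound. An instance is fixed throughout, and a point of feature space is identified with the set $X\subseteq[n]$ of features on which it differs from the instance.

A *classifier* is then a function $\kappa:2^{[n]}\to\{0,1\}$ with $\kappa(\emptyset)=0$, where $\kappa(X)=1$ means that the prediction changes at $X$. Such an $X$ is a *counterexample*. No monotonicity is assumed.

In this notation the CXps are the subset-minimal counterexamples, i.e. the minimal models of $\kappa$. The AXps are the minimal hitting sets of the CXps [11, Theorem 1]. Logarithms are to base 2.

**Enumeration Algorithms.** A counterexample can be shrunk to a CXp with at most $n$ entailment queries. The direct algorithm repeatedly asks for a counterexample that contains no known CXp, and shrinks it. The duality-based algorithm repeatedly tests a new minimal hitting set of the known CXps. That set is either an AXp or yields a new CXp. The hitting set computations do not involve the model and are not counted below.

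| Algorithm of [11] | Number of calls | Contents of a call |
|---|---|---|
| Direct | at most $(n+1)C+1$ | one model copy, up to $C$ blocking clauses |
| Duality-based | at most $A+(n+1)C$ | one model copy, up to $n$ unit clauses |

**Isolated Solutions of CNF Formulas.** The proof uses the following consequence of the Satisfiability Coding Lemma.

**Fact 1 (Paturi, Pudlák and Zane [19]).** *Let $F$ be a CNF formula with at most $w$ literals per clause. The probability that a uniformly random assignment satisfies $F$, and has at least $h$ variables whose individual flip falsifies $F$, is at most $2^{-h/w}$.*

**Running Example.**

*Example 1.* Take seven features $z,a_1,a_2,a_3,b_1,b_2,b_3$. Let $\kappa$ have the counterexamples

$$\{a_1\},\quad\{b_1\},\quad\{z,a_1,b_2\},\quad\{z,a_3,b_1\}.$$

Its CXps are $\{a_1\}$ and $\{b_1\}$, and its only AXp is $\{a_1,b_1\}$. Let $\kappa'$ have the further counterexample $\{z,a_2,b_3\}$. This is a third CXp. The AXps of $\kappa'$ are obtained by adding one of $z,a_2,b_3$ to $\{a_1,b_1\}$.

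## 3 Small Calls vs. Few Calls

### 3.1 Defining Oracle Calls

Fix any encoding of circuits by bit strings in which a circuit has no more inputs than its encoding has bits.

**Definition 1 (Call).** A *model gate* has $n$ input wires, which describe a set $X$, and outputs $\kappa(X)$. An *$(s,t)$-call* is a Boolean circuit with an encoding of at most $s$ bits and with at most $t$ model gates. Its other gates compute functions that do not depend on $\kappa$. The oracle returns the lexicographically least satisfying input, or reports that there is none.

An algorithm has access to $\kappa$ only through calls. It may be adaptive and randomized, and its own time and memory are unlimited. We count its calls in the worst case.

The oracle is at least as strong as an ordinary SAT solver. It can also optimize an objective, as a MaxSAT solver does, by placing the value of the objective in the leading inputs. Auxiliary variables, cardinality constraints and parity constraints are all permitted.

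*Example 2.* Write $\mu$ for the model gate. The call $\mu(X)\wedge(a_1\notin X)\wedge(b_1\notin X)$ is unsatisfiable for $\kappa$ and satisfiable for $\kappa'$. The same holds for

$$\mu(X)\wedge\neg\mu(X\cap\{a_1,a_2,a_3\})\wedge\neg\mu(X\cap\{b_1,b_2,b_3\}),$$

which has no blocking clauses. A lower bound must therefore rule out calls that use the model itself to check minimality.

Only two properties of calls will be needed: there are few of them, and satisfiability is certified by few values of $\kappa$.

**Proposition 1.** *For $s\ge3$ there is a family $\mathcal Q$ of at most $2^{3s}$ Boolean functions of $\kappa$, called tests, with the following properties.*

1. *Each test is a DNF formula in the variables $\kappa(X)$, with at most $t$ literals per term.*
2. *The reply to any $(s,t)$-call can be found by evaluating at most $2s$ tests adaptively.*

*Proof.* A test asks whether a given call is satisfiable after some of its inputs are fixed to given values. There are at most $2^{s+1}3^s\le2^{3s}$ tests, and $s+1$ of them determine the reply bit by bit.

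For property 1, choose values for the remaining inputs and guess the outputs of the model gates. These choices determine every wire. If the circuit then outputs 1, form the term which asserts that all the guesses are correct. The test is the disjunction of these terms. $\square$

### 3.2 Defining the Hard Classifiers

Fix positive integers $n,s,t,A,C$ with

$$s\ge n,\qquad A\le2^n,\qquad C\ge2^{11}nst,\qquad\text{and put}\quad \alpha=\frac{\log(2^{11}nst)}{\log C}\le1. \tag{1}$$

The construction has two further parameters. The first, $K\ge100$, is the expected number of CXps to be hidden. The second, $T\ge1$, is the number of calls to be defeated. We assume that

$$KTC^4\le A^{1-\alpha}. \tag{2}$$

**Parameters.** Put

$$k=\lfloor\log C\rfloor,\qquad \ell=\lfloor\log A\rfloor,\qquad m=\Big\lfloor\frac{\ell-1}{k}\Big\rfloor-1,$$

$$\sigma=\Big\lceil\frac{C}{2n}\Big\rceil,\qquad \beta=\frac1{8t},\qquad \theta^*=K\Big(\frac2\sigma\Big)^{m}.$$

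By (1) and (2) we have $k\ge11$ and $4k+6\le\ell\le n$. It follows that $3\le m\le n/11$ and $1024st\le\sigma\le C/n$.

Since $mk\ge\ell-2k$, we have $C^m\ge A/(2C^2)$. Also $\sigma/(640st)\ge C^{1-\alpha}$. Therefore

$$\Big(\frac{\sigma}{640st}\Big)^m\ge\frac{A^{1-\alpha}}{2C^2}\ge\frac{KTC^2}{2},$$

which can be rewritten as

$$\theta^*\,T\,(320st)^m\le 2/C^2. \tag{3}$$

In particular, $\theta^*\le\beta/2$.

**Short and Long Points.** Choose disjoint blocks $B_0,B_1,\dots,B_m\subseteq\{2,\dots,\ell\}$ of $k$ features each. Let $\Sigma$ be a family of $\sigma$ subsets of $[k]$, all of size $\lfloor k/2\rfloor$. Such a family exists because $\binom{k}{\lfloor k/2\rfloor}\ge2^k/(k+1)\ge C/(2n)$. For $u\in\Sigma$, let $u^{(j)}$ denote its copy inside $B_j$.

For $j\in[m]$, $u,w\in\Sigma$ and $x\in\Sigma^m$, define the *short point* and the *long point*

$$S(j,u,w)=u^{(j)}\cup w^{(0)},\qquad L(x)=\{1\}\cup B_0\cup x_1^{(1)}\cup\dots\cup x_m^{(m)}.$$

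All short points have the same size, and all long points have the same larger size. Moreover,

$$S(j,u,w)\subseteq L(x)\iff x_j=u. \tag{4}$$

**Definition 2 (Hard Classifiers).** Choose the following independently and uniformly:

- a *switch* $d_{j,u}\in\{0,1\}$ and a *tag* $w_{j,u}\in\Sigma$, for each $(j,u)\in[m]\times\Sigma$;
- a *label* $y_x\in(0,1]$, for each $x\in\Sigma^m$.

Let $G_j=\{u:d_{j,u}=0\}$ and $G=G_1\times\dots\times G_m$. For $0\le\theta\le\theta^*$, the counterexamples of $\kappa_\theta$ are exactly

1. the points $S(j,u,w_{j,u})$ with $d_{j,u}=1$;
2. the points $L(x)$ with $x\notin G$ and $y_x\le\beta$;
3. the points $L(x)$ with $x\in G$ and $y_x\le\theta$.

Counterexamples of the second kind are not minimal. They serve as decoys for those of the third kind, which are. To tell the two apart, a call would have to check that $x\in G$, and it is too short to describe $G$. The tags prevent it from checking this through the model, as the second call of Example 2 did.

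Hiding each member of a set behind a witness goes back to Baker, Gill and Solovay [3]. Membership in a product of large sets is a standard hard problem in asymmetric communication [18].

**Proposition 2.** *Every $\kappa_\theta$ has at most $A$ AXps. Its CXps are its counterexamples of the first and third kinds. There are at most $C/2$ of the first kind, and $\kappa_0$ has none of the third. With probability at least $0.9$, the number $W$ of CXps of the third kind in $\kappa_{\theta^*}$ satisfies $K/2\le W\le2K$.*

*Proof.* The description of the CXps follows from (4), and $m\sigma\le C/11$. Every AXp is a subset of $[\ell]$, so there are at most $2^\ell\le A$ of them.

The numbers $|G_j|$ are independent, with mean $\sigma/2$ and second moment $(\sigma/2)^2(1+1/\sigma)$. Given $G$, the variable $W$ is binomial with parameters $|G|$ and $\theta^*$. Hence $\mathbb E\,W=K$ and, since $\sigma\ge1024m$,

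$$\operatorname{Var}W\le K+K^2\big((1+1/\sigma)^m-1\big)\le K+K^2/500.$$

By Chebyshev's inequality, $\Pr[\,|W-K|>K/2\,]\le4/K+4/500<0.1$. $\square$

### 3.3 Relating Call Size & Number of Calls

We first show that no test can notice a new CXp in more than a few places. The bound has to hold for all tests at once, because an algorithm can learn $G$ before choosing its calls.

**Pivotal Points.** Fix $\theta\in[0,\theta^*]$, and let $H=\{x\in G:y_x>\theta\}$. For a test $q$, let $R_q$ be the set of all $x\in H$ such that adding $L(x)$ to the counterexamples of $\kappa_\theta$ changes the value of $q$.

**Proposition 3.** *For every $\theta\in[0,\theta^*]$,*

$$\mathbb E\Big[\max_{q\in\mathcal Q}|R_q|\Big]\le\sigma\,(320st)^m.$$

*Proof.* Fix a test $q$, and let $\lambda=320stm$. Call a pair $(j,u)$

- *heavy* if $q$ is false on $\kappa_\theta$ and at least $t$ elements $x\in R_q$ have $x_j=u$;
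- *sensitive* if $q$ is false on $\kappa_\theta$ and becomes true when the switch $d_{j,u}$ is flipped, with all other switches, tags and labels unchanged.

Since $R_q\subseteq G$, every heavy pair has $d_{j,u}=0$.

*Step 1: if few pairs are heavy, then $R_q$ is small.* Suppose that fewer than $\lambda$ pairs are heavy. We claim that

$$|R_q|\le(320st)^m+m\sigma t. \tag{5}$$

If $q$ is true, fix a satisfied term. Only a point mentioned in this term can change the value of $q$, so $|R_q|\le t$.

If $q$ is false, let $h_j$ be the number of heavy pairs with first entry $j$. By the AM–GM inequality, at most $\prod_jh_j\le(\lambda/m)^m$ tuples $x$ have $(j,x_j)$ heavy for every $j$. Each of the other pairs accounts for fewer than $t$ elements of $R_q$, and there are at most $m\sigma$ such pairs. This proves (5).

*Step 2: heavy pairs are often sensitive.* Condition on the following data, which we call the *view*:

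- all the switches;
- the tags $w_{j,u}$ with $d_{j,u}=1$;
- the labels $y_x$ with $x\notin G$;
- the set $H$.

The view determines $\kappa_\theta$, and hence $R_q$ and the heavy pairs. Given the view, the remaining tags are uniform on $\Sigma$, the labels $y_x$ with $x\in H$ are uniform on $(\theta,1]$, and all of these are independent. Each such label is at most $\beta$ with probability

$$p=\frac{\beta-\theta}{1-\theta}\in[\beta/2,\ \beta].$$

Let $(j,u)$ be heavy. Flipping $d_{j,u}$ to 1 removes no counterexample, because $\theta\le\beta$. It adds exactly the point $S(j,u,w_{j,u})$ and the points $L(x')$ with $x'\in H$, $x'_j=u$ and $y_{x'}\le\beta$.

Choose a set $P$ of $t$ elements $x\in R_q$ with $x_j=u$. For each $x\in P$, choose a term $\varphi_x$ of $q$ that is satisfied once $L(x)$ is added to $\kappa_\theta$. Make these choices as a function of the view. Let $E_x$ be the event that

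- $y_x\le\beta$;
- $y_{x'}>\beta$ for every $x'\in H\setminus\{x\}$ such that $x'\in P$ or $\varphi_x$ mentions $L(x')$;
- $\varphi_x$ does not mention $S(j,u,w_{j,u})$.

On $E_x$, the flip adds $L(x)$ and changes no other point mentioned in $\varphi_x$. Thus $\varphi_x$ becomes satisfied, and $(j,u)$ is sensitive. By independence and a union bound,

$$\Pr[E_x\mid\text{view}]\ge p\Big(1-2t\beta-\frac t\sigma\Big)\ge\frac\beta4=\frac1{32t}.$$

The $t$ events $E_x$ with $x\in P$ are disjoint. So a heavy pair is sensitive with conditional probability at least $1/32$.

Now suppose that the view has at least $\lambda$ heavy pairs, and select $\lambda$ of them. The number of selected pairs that are sensitive is at most $\lambda$, and its conditional mean is at least $\lambda/32$. It is therefore at least $\lambda/64$ with conditional probability at least $1/64$. Consequently,

$$\Pr[\text{at least }\lambda\text{ heavy pairs}]\le64\,\Pr[\text{at least }5stm\text{ sensitive pairs}]. \tag{6}$$

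*Step 3: many sensitive pairs are unlikely.* This time, fix all tags and labels and leave the switches random. Each value $\kappa_\theta(X)$ depends on at most $m$ switches, so each term of $q$ depends on at most $tm$ of them. Hence $\neg q$, as a function of the switches, has a CNF formula with at most $tm$ literals per clause. By Fact 1, the probability on the right of (6) is at most $2^{-5s}$.

*Step 4: all tests at once.* By (6) and a union bound over $\mathcal Q$, inequality (5) holds for every test except with probability

$$2^{3s}\cdot2^{6-5s}\le2^{-n}.$$

Since $|R_q|\le2^n$ always holds, the expected maximum is at most $(320st)^m+m\sigma t+1$. This is at most $\sigma(320st)^m$, because $m\le s$ and $\sigma\ge1024$. $\square$

**Adaptive Algorithms.** We now pass from $\kappa_0$ to $\kappa_{\theta^*}$ by adding the long CXps one at a time. The calculation is that of Russo's formula [21].

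**Proposition 4.** *Consider an algorithm that makes at most $T$ calls, each an $(s,t)$-call, and that may be given all the switches and tags. Run it with the same coins on $\kappa_0$ and on $\kappa_{\theta^*}$. The two outputs differ with probability at most $0.1$.*

*Proof.* Fix the coins. By Proposition 1, we may assume that the algorithm evaluates at most $2sT$ tests. Its *run* is the sequence of these tests and their values.

For $x\in\Sigma^m$, consider the two classifiers obtained from $\kappa_\theta$ by setting the value at $L(x)$ to 0 and to 1. Let $D_x(\theta)$ be the event that $x\in G$ and that the runs on these two classifiers differ. This event does not depend on $y_x$.

Almost surely the labels are distinct, so $\kappa_\theta$ changes at one point at a time as $\theta$ grows. If the runs on $\kappa_0$ and $\kappa_{\theta^*}$ differ, then some $x$ satisfies both $y_x\le\theta^*$ and $D_x(y_x)$. The probability of this is at most

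$$\sum_x\int_0^{\theta^*}\Pr[D_x(\theta)]\,d\theta=\int_0^{\theta^*}\frac1{1-\theta}\sum_x\Pr[D_x(\theta)\text{ and }y_x>\theta]\,d\theta .$$

Suppose that $D_x(\theta)$ holds and $y_x>\theta$. Then the first of the two classifiers is $\kappa_\theta$ itself, and $x\in R_q$ for the first test $q$ at which the runs differ. That test belongs to the run on $\kappa_\theta$. So the number of such $x$ is at most $2sT\max_q|R_q|$.

By Proposition 3 and (3), the integral is at most

$$4\theta^*sT\sigma(320st)^m\le\frac{8s\sigma}{C^2}\le\frac{8s}{nC}<0.1.\qquad\square$$

**The Trade-Off.** Propositions 2 and 4 together give the main result.

**Theorem 1.** *Let $n,s,t,A,C,\alpha$ be as in (1). Suppose that an algorithm using $(s,t)$-calls lists all CXps, with probability at least $2/3$, for every classifier on $n$ features with at most $A$ AXps and at most $C$ CXps. Then it makes at least*

$$\lfloor A^{1-\alpha}/C^5\rfloor$$

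*calls on some such classifier. This remains true if it is told in advance all the CXps that avoid feature 1.*

*Proof.* Let $T$ be the displayed number. We may assume that $T\ge1$. Suppose that $T$ calls suffice, and stop the algorithm after $T$ calls on every input. Condition (2) holds with $K=100$.

By Proposition 2, $\kappa_0$ is always an admissible input. With probability at least $0.9$, the classifier $\kappa_{\theta^*}$ has between 50 and 200 further CXps. It is then admissible as well, and has a different correct output. The CXps that avoid feature 1 are the same for both classifiers, and are determined by the switches and tags.

The algorithm is thus correct on both inputs, with different outputs, with probability at least $0.9\cdot(1-\frac13-\frac13)=0.3$. This contradicts Proposition 4. $\square$

The difficulty is not confined to the last few explanations. Small calls can fail to notice almost all of them.

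**Theorem 2.** *Assume (1), and let $M\ge50$. Among classifiers with at most $A$ AXps, at least $\lfloor A^{1-\alpha}/(MC^5)\rfloor$ $(s,t)$-calls are needed to distinguish the following cases with probability $2/3$.*

1. *There are at most $C$ CXps, and feature 1 occurs in no AXp and no CXp.*
2. *At least $M$ CXps contain feature 1, and at most $C$ do not.*

*Proof.* Repeat the previous proof with $K=2M$. By Proposition 2, $\kappa_0$ is always in the first case, since a feature that occurs in no CXp occurs in no minimal hitting set. The classifier $\kappa_{\theta^*}$ is in the second case with probability at least $0.9$. $\square$

**Discussion.** The exponent $1-\alpha$ cannot be improved for these classifiers. Once $G$ is known, one can split each $G_j$ into pieces of size at most $r$ and make one call for each product of pieces. This takes at most $\lceil\sigma/r\rceil^m$ calls of size $r\cdot\mathrm{poly}(n)$. For arbitrary classifiers, the algorithms of Section 2 match the two ends of the trade-off. In between, Appendix A gives a nearly matching upper bound when $A=2^n$, but the exact exponent remains open.

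The bound depends on the product $st$. With few model copies per call, it applies to all sizes up to about $C/n$. If a call may consist mostly of model copies, it applies up to about $\sqrt{C/n}$.

Finally, the hard classifiers have no short description, and nothing is proved here about algorithms that inspect the code of the model. Such a result would have to overcome a known obstacle. The calls of the direct algorithm are CNF formulas with few variables and many clauses. A polynomial Turing kernel for CNF-SAT, parameterized by the number of variables, would replace them by small calls. Such kernels are conjectured not to exist [10], but we know of no proof of this from a standard hypothesis.

## 4 Consequences for Enumeration

**Calls of Polynomial Size.** When calls are polynomially bounded, the $A+(n+1)C$ calls of the duality-based algorithm are essentially optimal, even if no AXp is wanted.

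**Corollary 1.** *For every integer $c\ge1$ and every $\varepsilon\in(0,1)$ there is an integer $d$ with the following property. Let $n\ge2$ and $n^{12d/\varepsilon}\le A\le2^n$. Listing the CXps of classifiers with at most $n^d$ CXps and at most $A$ AXps takes at least $A^{1-\varepsilon}$ $(n^c,n^c)$-calls. In particular, it can take $2^{(1-\varepsilon)n}$ calls when $n$ is large.*

*Proof.* Put $s=t=n^c$ and $C=n^d$, with $d$ so large that $\alpha\le\varepsilon/2$ for all $n\ge2$. Since $A^{\varepsilon/2}\ge C^6$, we have $A^{1-\alpha}/C^5\ge CA^{1-\varepsilon}$. Apply Theorem 1. $\square$

**Minimal Models.** The next statement answers the question from the introduction relative to an oracle. It also excludes output-polynomial enumeration in polynomial space, when the queries count towards the space.

**Corollary 2.** *There is an oracle $O$ for which no deterministic machine lists the minimal models of circuits with $O$-gates in output-polynomial time, using satisfiability queries on such circuits whose length is polynomial in the input.*

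*Proof.* Use a standard encoding, in which the arity of a gate is at most the length of the encoding. We diagonalize against all machines, each paired with polynomial bounds on its time and its query length.

At a given stage, take a large $n$ exceeding every length at which $O$ has been fixed. The input is the circuit consisting of one $O$-gate on $n$ inputs. Its permitted queries have length at most $n^c$, for a constant $c$. Make $O$ empty at all unfixed lengths up to $n^c$, other than $n$. The queries are then $(n^c,n^c)$-calls to the classifier $\kappa=O\cap\{0,1\}^n$.

Take $d$ from Corollary 1 with $\varepsilon=1/2$. On classifiers with at most $n^d$ CXps, the time bound permits only polynomially many queries. So there is a $\kappa$ on which the machine errs or exceeds one of its bounds. Fix $O$ at length $n$ accordingly. $\square$

**Short Explanations.** The experiments in [11] list CXps of small cardinality. Small calls suffice for this task up to logarithmic cardinality, and no further.

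**Corollary 3.** *Let $\ell(n)\le n$. If $\ell=O(\log n)$, the CXps of size at most $\ell$ can be listed with one polynomial-size call per explanation and one final call. If $\ell/\log n\to\infty$, no algorithm with polynomial-size calls lists them using a number of calls polynomial in $n$ and the size of the output.*

*Proof.* For the first claim, ask for the lexicographically least $X$ after the previous output such that $|X|\le\ell$, $\kappa(X)=1$, and $\kappa(X')=0$ for all $X'\subsetneq X$. This takes at most $2^\ell$ model gates.

For the second claim, apply Corollary 1 with $A=2^\ell$ and $\varepsilon=1/2$. All CXps of the hard classifiers lie inside $[\ell]$, so all of them must be listed. The resulting bound $2^{\ell/2}$ is superpolynomial. $\square$

## 5 Conclusions

Contrastive explanations appear easier to enumerate than abductive ones, because they can be listed directly. This paper shows that, for black-box algorithms, the advantage rests on letting the solver calls grow with the output. If the calls are kept small, then in the worst case the 'Why Not?' explanations cost essentially one call for each 'Why?' explanation. The hitting set duality of [11] therefore gives both a way to enumerate explanations and the worst-case cost of doing so with small calls.

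## A Trading Blocking Clauses for Calls

This appendix shows that, for every classifier, blocking clauses can be exchanged for calls at nearly the rate in Theorem 1. It combines the branching rule of Clegg, Edmonds and Impagliazzo [6] with the Sparsification Lemma.

**Fact 2 (Impagliazzo, Paturi and Zane [12], with the bound of [4]).** *There is an absolute constant $c_0\ge1$ with the following property. For $k\ge2$ and $0<\varepsilon\le1$, every $k$-CNF formula on $n$ variables is equivalent to a disjunction of at most $2^{\varepsilon n}$ CNF formulas, each with at most $(k/\varepsilon)^{c_0k}\,n$ clauses.*

**Proposition 5.** *Let $n\ge2$, $n^4\le C\le2^n$ and $1\le r\le C/2$. The CXps of any classifier with at most $C$ CXps can be listed with*

$$nC\cdot2^{\,O\left(n\,\frac{\log(C/r)}{\log C}\,(\log\log C)^2\right)}$$

*calls, each consisting of one model gate and at most $r+n$ clauses over the features.*

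*Proof.* If $r<C^{3/4}$, or if $C$ is below a constant, testing all $2^n$ points meets the bound. Otherwise put

$$k=\Big\lfloor\frac{\log C}{8c_0\log\log C}\Big\rfloor\ge2.$$

Let $\Phi$ be the conjunction of the blocking clauses of the CXps found so far. All its literals are negative. Call a clause *wide* if it has more than $k$ literals.

While more than $r/2$ clauses are wide, branch on a variable that occurs in at least a $k/n$ fraction of them. The value 0 removes these clauses, and the value 1 creates no wide clause. Hence each path assigns the value 0 at most $h=\lceil(n/k)\ln(2C/r)\rceil$ times. Since $h\ge n/k$, the number of leaves is at most

$$\sum_{i\le h}\binom ni\le(ek)^h.$$

Discard the leaves that contain an empty clause. At each other leaf, apply Fact 2 with $\varepsilon=1/\log C$ to the clauses that are not wide. Each resulting formula has at most $nC^{1/4}\le r/2$ clauses. Add back the wide clauses, together with unit clauses for the path.

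This expresses $\Phi$ as a disjunction of at most $(ek)^h\,2^{n/\log C}$ formulas, each with at most $r+n$ clauses. Ask for a counterexample satisfying each of them. If there is none, the list is complete. Otherwise, shrink one counterexample to a new CXp with at most $n$ further calls, and repeat. There are at most $C+1$ rounds, which gives the bound. $\square$

In a standard encoding these calls have $s=O(rn^3)$ and $t=1$. For large $n$, with $r\le C/n^5$ and $\log C\le\sqrt n$, Theorem 1 with $A=2^n$ requires $2^{\Omega(n\log(C/r)/\log C)}$ of them. The two exponents differ by a factor of $O((\log\log C)^2)$.
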